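# Finite-time accuracy and early stopping in distributed robust games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Chen and Qi seek equilibria of a robust game by replacing its convex uncertainty sets with inscribed polytopes and running a distributed flow with one auxiliary variable per facet. We ask what this flow delivers at a finite time $t$ when the number $q$ of facets is large. For nondegenerate strongly monotone games, we first prove a last-iterate rate whose constants do not depend on the polytopes. For smooth, positively curved sets in $\mathbb R^n$ and evenly spread vertices, the error has the sharp order $(qt)^{-2/(n+1)}$, so adding facets speeds up the flow. Moreover, the limit violates the robust constraint unless it is exact, whereas stopping early removes the violation. For $q^{1/n}\ll t\ll q^{2/(n-1)}$, the averaged trajectory, and the trajectory itself at most times, is a feasible $\varepsilon$-generalized Nash equilibrium of the original game, with $\varepsilon$ of exactly the above order. The proofs rest on a convex body encoded in the auxiliary variables.

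## 1 Introduction

When players draw on a common resource, the usual solution concept is the generalized Nash equilibrium (GNE) [1], and primal–dual dynamics can find one over a network [2]. If the coefficients of the shared constraint are uncertain, requiring it in the worst case gives a robust game in the spirit of [3].

For polytopic uncertainty sets, duality turns this game into an extended deterministic game with one auxiliary variable per facet. Chen, Ming, Hong and Yi [4] treated convex uncertainty sets by inscribing polytopes in them. Xu, Chen and Qi [5] designed a smaller, continuous projected flow and estimated the error of its limit. Later papers prove convergence for other uncertainty models [6] and for aggregative congestion games [7].

However, these convergence theorems fix the polytopes and let time tend to infinity, while accuracy requires the number $q$ of facets to grow. The linear rates in [8, 9] need strong monotonicity in all primal variables, which the extended game lacks. For merely monotone games, extragradient-type methods have last-iterate residuals of order $t^{-1/2}$ [10], but the bound involves a Lipschitz constant that grows with $q$ here. The estimate in [5] does not settle the matter either. It is driven by $q\sqrt h$, where $h$ is the Hausdorff error, and this product does not tend to zero for positively curved sets.

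In this work we ask: *how good is the profile produced by the flow of [5], as a function of both the number of facets and the running time?* The answer has three parts.

- For general convex uncertainty sets, the error is governed by one geometric function $\eta(t)=O(1/t)$. The residual is $O(1/t)$, uniformly in the polytopes.
- For smooth, positively curved sets and evenly spread vertices, the error has exact order $(qt)^{-2/(n+1)}$ until it reaches $h$. Facets and time enter only through their product.
- Over a long window of stopping times, the output satisfies the *original* robust constraint, although the flow never sees the original sets. We determine its $\varepsilon$ up to constant factors. The order of the right end of the window cannot be improved in general.

The closest earlier rate is due to Chizat [11]. He found the exponent $2/(d+2)$, among others, for Euclidean gradient descent over measures on a $d$-dimensional manifold, with lower bounds on particular instances. Ours is this exponent with $d=n-1$. Here there is no objective function, the dynamics is primal–dual, and the lower bound holds for every game in the class. We use the time-dependent comparison points of [11, 12], and Fukushima's gap function [14] as a Lyapunov function, as in [2, 5]. The function $\eta$ is adapted from Schneider's separation bodies [13]. We are not aware of earlier versions of the invariant in Lemma 4.3 or of the feasibility window.

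Section 2 collects preliminaries and Section 3 states the problem. Section 4 gives the convergence rate, Section 5 analyzes the stopped flow, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

Let $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for the projection onto $K$, $H$ for the Hausdorff metric, and $g_K(x)=\max_{\omega\in K}\omega^{\mathrm T}x$ for the support function. Maxima of vectors and $[\cdot]^+$ are taken coordinatewise. A convex body is a compact convex set with nonempty interior.

For a polytope $\mathcal P=\{\omega:A\omega\le d\}$, put $\Sigma(x)=\{\tau\ge0:A^{\mathrm T}\tau=x\}$. Linear programming duality and the KKT conditions give
$$g_{\mathcal P}(x)=\min_{\tau\in\Sigma(x)}d^{\mathrm T}\tau,\qquad \Pi_{\Sigma(x)}(\xi)=[\xi+A\omega]^+\ \text{ for some }\omega\in\mathbb R^n. \tag{1}$$

Suppose that a convex body $\mathcal M$ has a $C^2$ boundary with positive Gauss curvature. Then its outer unit normal $\nu$ is a bi-Lipschitz map from $\partial\mathcal M$ onto the sphere. By Blaschke's rolling theorem, there are $r_1,r_2>0$ such that at each boundary point $\mathcal M$ contains a tangent ball of radius $r_1$ and lies in a tangent ball of radius $r_2$ [15, §§2.5, 3.2]. Hence, for $p\in\partial\mathcal M$, $\|a\|=1$ and $y\in\mathcal M$,
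$$\tfrac{r_1}{2}\|a-\nu(p)\|^2\le g_{\mathcal M}(a)-a^{\mathrm T}p\le\tfrac{r_2}{2}\|a-\nu(p)\|^2,\qquad \|p-y\|^2\le 2r_2\,\nu(p)^{\mathrm T}(p-y). \tag{2}$$

The Laplacian $L$ of a connected undirected graph is symmetric and positive semidefinite, with kernel $\operatorname{span}\{\mathbf 1\}$.

## 3 Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Theta_i\subset\mathbb R^n$ and has cost $J_i(x)$. Let $\Theta=\prod_i\Theta_i$, $F_i=\nabla_{x_i}J_i$ and $F=\operatorname{col}\{F_i\}$. The constraint $\sum_i\omega_i^{\mathrm T}x_i\le b$ must hold for all $\omega_i\in\mathcal M_i$. Thus $x\in\Theta$ is *feasible* when its margin
$$m(x)=b-\sum_i g_{\mathcal M_i}(x_i)$$
is nonnegative.

**Definition 3.1.** For a feasible profile $x$, let
$$\varepsilon(x)=\max_i\ \max\{J_i(x)-J_i(x_i',x_{-i}):\ (x_i',x_{-i})\text{ is feasible}\}.$$
We call $x$ a *feasible $\varepsilon$-GNE* if $\varepsilon(x)\le\varepsilon$. We call it a *variational GNE* if $F(x)^{\mathrm T}(x'-x)\ge0$ for all feasible $x'$.

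The definition in [5] does not require the profile itself to be feasible. The requirement matters because inscribed polytopes relax the constraint.

**Assumption 3.1.**

- Each $\Theta_i$ is compact and convex, each $\mathcal M_i$ is a convex body, and $m(x)>0$ for some $x\in\Theta$.
- Each $J_i$ is continuously differentiable in $x_i$, and $F$ is Lipschitz and $\mu$-strongly monotone on $\Theta$.
- The communication graph is undirected and connected.
- The variational GNE $x^\circ$ has a player, labelled 1, with $x_1^\circ\in\operatorname{int}\Theta_1$ and $F_1(x^\circ)^{\mathrm T}x_1^\circ\ne0$.

The first two items make $x^\circ$ exist, be unique and satisfy the KKT conditions [1]. Strong monotonicity replaces the strict monotonicity of [5] because we want rates. The last item says that the resource has a positive price and that some interior player has a nonzero worst-case load.

## 4 Algorithm Analysis

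Let $\mathcal P_i=\{\omega:A_i\omega\le d_i\}\subset\mathcal M_i$ be polytopes with $H(\mathcal P_i,\mathcal M_i)\le h$. The matrix $A_i$ has $q_i$ unit rows $a_{ij}^{\mathrm T}$, and $d_{ij}=g_{\mathcal P_i}(a_{ij})$. Repeated rows are allowed in this section. Put $q=\sum_iq_i$, define $\Sigma_i$ as in Section 2, and let
$$\Omega_i=\{z_i=(x_i,\sigma_i):x_i\in\Theta_i,\ \sigma_i\in\Sigma_i(x_i)\},\qquad w_i=d_i^{\mathrm T}\sigma_i .$$
By (1), the load $w_i$ reserved by player $i$ is at least $g_{\mathcal P_i}(x_i)$. Fix $\mathbf b\in\mathbb R^N$ with $\mathbf 1^{\mathrm T}\mathbf b=b$. Algorithm 1 of [5], with the sign constraint on $\sigma_i$ made explicit, is
$$\begin{aligned}
\dot z_i&=\Pi_{\Omega_i}\big(x_i-F_i(x),\ \sigma_i-\lambda_id_i\big)-z_i,\\
\dot\lambda&=[\lambda+w-\mathbf b-L\lambda-L\zeta]^+-\lambda,\\
\dot\zeta&=L\lambda .
\end{aligned}\tag{3}$$
Write $s=(x,\sigma,\lambda,\zeta)$ for the state. Define
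$$\tau_i(x_i,T)=\Pi_{\Sigma_i(x_i)}(-Td_i)=\operatorname*{argmin}_{\tau\in\Sigma_i(x_i)}\Big\{d_i^{\mathrm T}\tau+\frac{\|\tau\|^2}{2T}\Big\}.$$

**Initialization.** Take any $x(0)\in\Theta$, $\lambda(0)\ge0$ and $\zeta(0)$, and set $\sigma_i(0)=\tau_i(x_i(0),1)$. If $0\in\Theta$, this includes the start $s(0)=0$.

**Constants.** The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the game, the graph, $\mathbf b$, $\lambda(0)$ and $\zeta(0)$. They never depend on the polytopes or on time. Throughout, Assumption 3.1 holds and $h$ is below a sufficiently small constant.

The first lemma describes the game with $\mathcal P_i$ in place of $\mathcal M_i$. In particular, its equilibrium is infeasible unless it equals $x^\circ$.

**Lemma 4.1.** The polytopic game has a unique variational GNE $x^*$, and its violation $v=-m(x^*)$ satisfies
$$c\|x^*-x^\circ\|^2\le v\le Ch.$$
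There are $\lambda^*\asymp1$ and $y_i^*\in\mathcal P_i$ such that the numbers $w_i^*:=y_i^{*\mathrm T}x_i^*=g_{\mathcal P_i}(x_i^*)$ sum to $b$, and
$$\pi(x):=(F(x^*)+\lambda^*y^*)^{\mathrm T}(x-x^*)\ge0\quad\text{on }\Theta .$$
Moreover, $F_1(x^*)^{\mathrm T}x_1^*+\lambda^*w_1^*=0$ and $|w_1^*|\asymp1$.

The rate will be expressed by the *separation radius*
$$\eta(t)=\max_i\ \max\{\operatorname{dist}(y,\mathcal P_i):\Psi_i(y)\le1/t\},\qquad \Psi_i(y)=\sum_j[a_{ij}^{\mathrm T}y-d_{ij}]^+ .$$
It is small when a point slightly outside a polytope must violate many inequalities.

**Lemma 4.2.** The function $\eta$ is nonincreasing, while $t\eta(t)$ is nondecreasing and at most $C$. For $x_i\in\Theta_i$ and $T\ge1$, the vector $\tau=\tau_i(x_i,T)$ satisfies
$$\|\tau\|^2\le CT\eta(T),\qquad 0\le d_i^{\mathrm T}\tau-g_{\mathcal P_i}(x_i)\le C\eta(T).$$

The next lemma is the structural fact behind the paper. The auxiliary variables record the support function of a convex body that surrounds $\mathcal P_i$.

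**Lemma 4.3.** Along (3), $\|\sigma\|_1+\|\lambda\|+\|\zeta\|\le C$, and the following hold.

(i) For $\Lambda\ge1+\int_0^t\lambda_i$, the polytope $\mathcal Q_i=\{y:A_iy\le d_i+\sigma_i(t)/\Lambda\}$ touches every one of its defining hyperplanes. That is,
$$\sigma_{ij}(t)=\Lambda\big(g_{\mathcal Q_i}(a_{ij})-g_{\mathcal P_i}(a_{ij})\big)\quad\text{for all }j.$$

(ii) For $T\ge1$ and $0\le t\le T$,
$$\|\sigma(t)\|_\infty+\|\sigma(t)\|^2+\|\dot\sigma(t)\|^2\le CT\eta(T).$$

We can now state the convergence rate.

**Theorem 4.4.** For all $t\ge1$,
$$\|x(t)-x^*\|^2+\|\lambda(t)-\lambda^*\mathbf 1\|^2+\sum_i\big(w_i(t)-g_{\mathcal P_i}(x_i(t))\big)+t\|\dot s(t)\|^2\le C\big(e^{-ct}+\eta(t)\big). \tag{4}$$
In particular, $\|x(t)-x^*\|\le C/\sqrt t$ and $\|\dot s(t)\|\le C/t$, however many facets are used.

**Corollary 4.5.** Let $k$ be a positive integer. If (3) is initialized and run with $(\sqrt kA_i,\sqrt kd_i)$ in place of $(A_i,d_i)$, then for $t\ge1$
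$$\|x(t)-x^*\|^2\le C\big(e^{-ct}+\eta(kt)\big)\le C\big(e^{-ct}+1/(kt)\big),$$
with constants independent of $k$.

Thus one scalar gain gives any accuracy $\delta$ in time $O(\log(1/\delta))$, uniformly in $q$. Time here is that of the flow. We do not count the arithmetic cost of the projections.

## 5 Equilibrium Analysis

We now compare the stopped flow with the original game.

**Assumption 5.1.**

- Each $\mathcal M_i$ has a $C^2$ boundary with positive Gauss curvature.
- The vertices of $\mathcal P_i$ lie on $\partial\mathcal M_i$ and are at least $\kappa_0\sqrt h$ apart, for a fixed $\kappa_0>0$. The rows of $A_i$ are the facet normals, each listed once.

Constants may now also depend on $\kappa_0$. By (2), the convex hull of any maximal $\delta$-separated subset of $\partial\mathcal M_i$ qualifies, with $h=C\delta^2$. Put
$$\rho(t)=(qt)^{-2/(n+1)}.$$

**Lemma 5.1.** Under Assumption 5.1, $q\asymp h^{-(n-1)/2}$. There is $C_0$ such that, for every unit vector $e$ and $C_0\sqrt h\le\theta\le2$,
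$$\#\{j:\|a_{ij}-e\|\le\theta\}\asymp q\theta^{n-1}. \tag{5}$$
Moreover, $\eta(t)\le C\rho(t)$ for $1\le t\le1/h$.

By Lemma 4.3, no facet can carry much weight at early times. The weight must then spread over normals that point away from $x_i$, and the player reserves more than the true worst case requires.

**Lemma 5.2.** Under Assumption 5.1, for $C\le t\le c/h$,
$$\sum_i\big(w_i(t)-g_{\mathcal M_i}(x_i(t))\big)\ge c\rho(t).$$

Since $g_{\mathcal P_i}\le g_{\mathcal M_i}$, both sides of (4) have order $\rho(t)$ for $C\log q\le t\le c/h$. At $t=c/h$ this order is $1/t$. So the bound $C/t$ for the left side of (4) cannot be improved uniformly in the polytopes.

The excess reservation leads to the main result.

**Theorem 5.3.** Under Assumptions 3.1 and 5.1, there are constants $K,c,C>0$ with the following properties.

(i) If
$$Kq^{1/n}\le T\le cq^{2/(n-1)}, \tag{6}$$
then $\bar x(T)=\frac2T\int_{T/2}^Tx(t)\,dt$ is feasible for the original robust game, and
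$$m(\bar x(T))\asymp\varepsilon(\bar x(T))\asymp(qT)^{-2/(n+1)} .$$

(ii) Under (6), the same conclusions hold for $x(t)$ itself at all $t\in[T/2,T]$ outside a set of measure at most $CT\,(q/T^n)^{2/(n+1)}$.

(iii) If $x^*\ne x^\circ$, then $v>0$ and $x(t)$ is infeasible for every $t\ge Ch/v^2$.

At the right end of (6), the output is a feasible $O(h)$-GNE. If $v\asymp h$, running longer by a constant factor destroys feasibility. Each player can form the average in (i) without communication.

**Remark 5.4.** One could also enforce feasibility in the limit by lowering $b$ by $Ch$. Theorem 5.3 shows that the unmodified flow creates a safety margin by itself, and gives the size and lifetime of that margin.

## 6 Examples

Take $N=1$, $\Theta_1=[-3,3]^2$, $J_1(x)=\frac12\|x-2e_1\|^2$ and $b=1$, and let $\mathcal M_1$ be the unit disc. Then $x^\circ=e_1$ and Assumption 3.1 holds. Inscribe a regular $q$-gon with an edge whose outer normal is $e_1$. By symmetry, $x^*=e_1/\cos(\pi/q)$ for $q\ge4$, so $v\asymp h\asymp q^{-2}$.

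By Theorem 5.3, $\bar x(T)$ is feasible with $\varepsilon\asymp(qT)^{-2/3}$ for $K\sqrt q\le T\le cq^2$, and $x(t)$ is infeasible for all $t\ge Cq^2$. The order of the right end of (6) is therefore sharp.

In the demand response game of [5, Section 6], the uncertainty set is an ellipse and $F_i(x)=2x_i+\sum_jx_j+\text{const}$, so $\mu=2$. Affine images of regular polygons satisfy Assumption 5.1. The same rate and window thus apply for every $b>0$ at which the last item of Assumption 3.1 holds.

## 7 Conclusion

Refining the polytopes does not slow the flow of [5]. For smooth, positively curved uncertainty sets, its accuracy depends on the product of the number of facets and the running time, and stopping early gives the robust feasibility that the limit lacks. We have not determined whether the left end of (6) is sharp, or whether the exceptional times in Theorem 5.3(ii) can occur. Our lower bounds concern $\varepsilon$, the margin and the excess reservation. We do not claim that the bound on $\|x(t)-x^*\|$ alone is sharp.

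## Appendix A  Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** The KKT conditions at $x^\circ$ give $\lambda^\circ\ge0$ and $y_i^\circ\in\mathcal M_i$ with $y_i^{\circ\mathrm T}x_i^\circ=g_{\mathcal M_i}(x_i^\circ)$, $\lambda^\circ m(x^\circ)=0$, and $(F(x^\circ)+\lambda^\circ y^\circ)^{\mathrm T}(x-x^\circ)\ge0$ on $\Theta$. Since $x_1^\circ$ is interior,
$$\lambda^\circ g_{\mathcal M_1}(x_1^\circ)=-F_1(x^\circ)^{\mathrm T}x_1^\circ\ne0.$$
So $\lambda^\circ>0$, $m(x^\circ)=0$ and $g_{\mathcal M_1}(x_1^\circ)\ne0$.

The polytopic game also satisfies Slater's condition. It therefore has a unique variational GNE $x^*$, with KKT data $\lambda^*,y^*$. As $x^\circ$ is feasible for that game,
$$\mu\|x^*-x^\circ\|^2\le-F(x^\circ)^{\mathrm T}(x^*-x^\circ)\le\lambda^\circ y^{\circ\mathrm T}(x^*-x^\circ)\le\lambda^\circ v .$$
Also $v\le h\sum_i\|x_i^*\|\le Ch$. Hence $x^*\to x^\circ$ uniformly as $h\to0$. For small $h$ the point $x_1^*$ is interior, which gives $F_1(x^*)^{\mathrm T}x_1^*+\lambda^*w_1^*=0$. Thus $w_1^*\to g_{\mathcal M_1}(x_1^\circ)$ and $\lambda^*\to\lambda^\circ$ uniformly. Complementarity gives $\sum_iw_i^*=b$. ∎

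**Lemma 4.2.** Drop the index $i$. For small $h$, the polytope $\mathcal P$ contains a fixed ball, with centre $o$ and radius $r$. So $d_j\ge a_j^{\mathrm T}o+r$, and
$$d^{\mathrm T}\tau\ge o^{\mathrm T}x+r\|\tau\|_1\quad\text{for }\tau\in\Sigma(x). \tag{7}$$

Clearly $\eta$ is nonincreasing. Suppose $\Psi(y)\le1/t$. Then $y'=o+\frac{r}{r+1/t}(y-o)$ lies in $\mathcal P$, and $y-y'=(y'-o)/(rt)$. Hence $\eta(t)\le C/t$.

Next let $p=\Pi_{\mathcal P}(y)$ and $k\ge1$. The point $p+(y-p)/k$ has $\Psi\le1/(kt)$ by convexity, and its distance from $\mathcal P$ is $\|y-p\|/k$. Hence $\eta(kt)\ge\eta(t)/k$.

By (7), a minimizer in (1) has $\ell^1$-norm at most $C$. Comparing $\tau=\tau(x,T)$ with it gives $d^{\mathrm T}\tau\le C$, so $\|\tau\|_1\le C$ by (7). By (1), $\tau=T[Ay-d]^+$ for some $y$. Thus $\Psi(y)\le C/T$ and $\operatorname{dist}(y,\mathcal P)\le\eta(T/C)\le C\eta(T)$. It follows that
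$$\|\tau\|^2\le\|\tau\|_1\|\tau\|_\infty\le CT\eta(T),\qquad d^{\mathrm T}\tau\le y^{\mathrm T}A^{\mathrm T}\tau=y^{\mathrm T}x\le g_{\mathcal P}(x)+C\eta(T).\qquad∎$$

## Appendix B  Proof of Lemma 4.3

**Step 1: Lyapunov inequalities.** Let $\widehat\Omega=\prod_i\Omega_i\times\mathbb R_+^N\times\mathbb R^N$ and
$$\widehat F(s)=\big(F(x),\ (\lambda_id_i)_i,\ \mathbf b-w+L\lambda+L\zeta,\ -L\lambda\big).$$
Then (3) reads $\dot s=\Pi_{\widehat\Omega}(s-\widehat F(s))-s$. The vector field is Lipschitz, so there is a unique global $C^1$ solution, and it stays in $\widehat\Omega$. The projection inequality is
$$(\dot s+\widehat F(s))^{\mathrm T}(s-s')\le R:=-(\dot s+\widehat F(s))^{\mathrm T}\dot s\qquad\text{for }s'\in\widehat\Omega. \tag{8}$$
Taking $s'=s$ shows $R\ge0$. Fukushima's gap function is
$$G=\max_{s'\in\widehat\Omega}\Big\{\widehat F(s)^{\mathrm T}(s-s')-\tfrac12\|s-s'\|^2\Big\}=R+\tfrac12\|\dot s\|^2 .$$
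It also equals $\frac12\|\widehat F\|^2-\frac12\operatorname{dist}(s-\widehat F,\widehat\Omega)^2$. So $G$ is locally Lipschitz in time, and almost everywhere
$$\dot G=-R-\dot s^{\mathrm T}\tfrac{d}{dt}\widehat F(s)\le-\Delta,\qquad \Delta:=R+\mu\|\dot x\|^2+\dot\lambda^{\mathrm T}L\dot\lambda . \tag{9}$$

Choose $\zeta^*$ with $L\zeta^*=w^*-\mathbf b$ and $\mathbf 1^{\mathrm T}\zeta^*=\mathbf 1^{\mathrm T}\zeta(0)$. Put
$$\tilde x=x-x^*,\quad \tilde\lambda=\lambda-\lambda^*\mathbf 1,\quad \tilde\zeta=\zeta-\zeta^*,\quad u=(\tilde x,\tilde\lambda,\tilde\zeta).$$
Then $\mathbf 1^{\mathrm T}\tilde\zeta=0$ at all times. Let $(Yx)_i=y_i^{*\mathrm T}x_i$ and $\gamma=w-Yx$. We have $\gamma_i\ge w_i-g_{\mathcal P_i}(x_i)\ge0$, and the $\lambda$-component of $\widehat F$ equals $-Y\tilde x-\gamma+L\tilde\lambda+L\tilde\zeta$. Define
$$S=\mu\|\tilde x\|^2+\pi(x)+\lambda^*\mathbf 1^{\mathrm T}\gamma+\lambda^{\mathrm T}L\lambda,\qquad D=S+\Delta .$$

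For any $\tau_i\in\Sigma_i(x_i^*)$, let $\bar s=(x^*,\tau,\lambda^*\mathbf 1,\zeta^*)$ and $\bar\gamma_i=d_i^{\mathrm T}\tau_i-w_i^*$. Expanding gives
$$\widehat F(s)^{\mathrm T}(s-\bar s)=(F(x)-F(x^*))^{\mathrm T}\tilde x+\pi(x)+\lambda^*\mathbf 1^{\mathrm T}\gamma+\lambda^{\mathrm T}L\lambda-\lambda^{\mathrm T}\bar\gamma\ \ge\ S-\lambda^{\mathrm T}\bar\gamma .$$
With $W=2G+\frac12\|s-\bar s\|^2$, (8) and (9) now yield
$$S\le R-\dot s^{\mathrm T}(s-\bar s)+\lambda^{\mathrm T}\bar\gamma,\qquad \dot W\le-D+\lambda^{\mathrm T}\bar\gamma . \tag{10}$$

**Step 2: uniform bounds.** By Lemma 4.2, $\|\sigma(0)\|+\|w(0)\|\le C$. In the maximum defining $G(0)$, the $\sigma_i$-terms are at most $\lambda_i(0)\big(w_i(0)-g_{\mathcal P_i}(x_i')\big)\le C$. The other components of $\widehat F(s(0))$ are bounded. Hence $G(0)\le C$.

Apply (10) with each $\tau_i$ a minimizer in (1), so that $\bar\gamma=0$ and $\|\tau\|\le C$. Then $W\le W(0)\le C$, so $G$, $\|u\|$ and $\|\dot s\|$ are at most $C$. The second equation of (3) gives $w\le\dot\lambda+\mathbf b+L\lambda+L\zeta$, so $w_i\le C$. By (7), $\|\sigma\|_1\le C$.

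**Step 3: proof of (i).** Drop the index $i$ and define
$$\mathcal C=\{\phi:\ \text{for each } j \text{ there is } p \text{ with } Ap\le\phi\text{ and } a_j^{\mathrm T}p=\phi_j\}.$$
This is a projection of a polyhedral cone, hence a closed convex cone. It contains $d$ and every vector $A\omega$, and it is closed under coordinatewise maxima.

Let $\Lambda_0(t)=1+\int_0^t\lambda$ and $\phi=\sigma+\Lambda_0d$. By (1), $\phi(0)=\max\{Ay,d\}$ for some $y$, so $\phi(0)\in\mathcal C$. By (3),
$$\sigma+\dot\sigma=\Pi_{\Sigma(x+\dot x)}(\sigma-\lambda d). \tag{11}$$
Thus at each time there is $\omega$ with $\sigma+\dot\sigma=[\sigma-\lambda d+A\omega]^+$. Equivalently,
$$\phi+\dot\phi=\max\{\phi+A\omega,\ (\Lambda_0+\lambda)d\}.$$
As a function of $\phi$, the right side maps $\mathcal C$ into itself and is nonexpansive in $\ell^\infty$. So if $\delta(t)$ is the $\ell^\infty$-distance from $\phi(t)$ to $\mathcal C$, the distance from $\phi+\dot\phi$ to $\mathcal C$ is at most $\delta(t)$.

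Distance to a convex cone is sublinear, and $e^t\phi(t)=\phi(0)+\int_0^te^{t'}(\phi+\dot\phi)\,dt'$. Therefore $e^t\delta(t)\le\int_0^te^{t'}\delta(t')\,dt'$, and Gronwall's inequality gives $\delta\equiv0$. Since $d\in\mathcal C$, we get $d+\sigma/\Lambda\in\mathcal C$ for all $\Lambda\ge\Lambda_0$. This is (i).

**Step 4: proof of (ii).** Take $\Lambda=C_1T$, where the constant $C_1$ exceeds the bounds on $1+\lambda$ and $\|\sigma\|_1$. Every $y\in\mathcal Q$ has $\Psi(y)\le\|\sigma\|_1/\Lambda\le1/T$. So (i) gives $\|\sigma\|_\infty\le C_1T\eta(T)$, and then $\|\sigma\|^2\le\|\sigma\|_1\|\sigma\|_\infty\le CT\eta(T)$.

Finally, test the projection (11) against $\tau=\tau(x+\dot x,T)$:
$$\|\dot\sigma\|^2\le\dot\sigma^{\mathrm T}(\tau-\sigma)+\lambda\big(d^{\mathrm T}\tau-g_{\mathcal P}(x+\dot x)\big).$$
Lemma 4.2 now gives $\|\dot\sigma\|^2\le CT\eta(T)$. ∎

## Appendix C  Proofs of Theorem 4.4 and Corollary 4.5

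We keep the notation of Appendix B.

**Step 1: an error bound.** We claim that
$$\|u\|^2+\|\dot u\|^2\le C\kappa^2,\qquad\text{where }\kappa^2:=D+\|\dot\sigma\|^2. \tag{12}$$
The left side is bounded, so we may assume that $\kappa$ is below a small constant. Then $\tilde x,\dot x,\dot\sigma,L\lambda,L\dot\lambda,\gamma$ and $R$ are all $O(\kappa)$.

When $x_1$ is near $x_1^*$, both points $(1\pm c)z_1$ lie in $\Omega_1$. Using them in (8), with the other coordinates of $s$ unchanged, gives
$$\big|(\dot x_1+F_1(x))^{\mathrm T}x_1+\dot\sigma_1^{\mathrm T}\sigma_1+\lambda_1w_1\big|\le CR. \tag{13}$$
Here $w_1-w_1^*=O(\kappa)$ and $\|\sigma_1\|\le C$. Comparison with the last assertion of Lemma 4.1 gives $\tilde\lambda_1=O(\kappa)$. Since $L\tilde\lambda=O(\kappa)$, we get $\tilde\lambda=O(\kappa)$, and so every $\lambda_i\ge c$.

We may therefore replace $\lambda_i$ by $\lambda_i\pm c$ in (8). This gives
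$$\dot\lambda=Y\tilde x+\gamma-L\tilde\lambda-L\tilde\zeta+O(R).$$
Summing the coordinates shows $\mathbf 1^{\mathrm T}\dot\lambda=O(\kappa)$, hence $\dot\lambda=O(\kappa)$. Then $L\tilde\zeta=O(\kappa)$, hence $\tilde\zeta=O(\kappa)$. As $\dot\zeta=L\lambda$, this proves (12).

**Step 2: the exponential phase.** Fix $T\ge1$ and use (10) with $\tau_i=\tau_i(x_i^*,T)$. By Lemma 4.2, $\lambda^{\mathrm T}\bar\gamma\le C\eta(T)$. On $[0,T]$, (12) and Lemmas 4.2 and 4.3 give $W\le C(D+T\eta(T))$. Hence $\dot W\le-cW+CT\eta(T)$, with $W(0)\le C$.

Put $\beta=e^{-cT}+T\eta(T)$ for a suitably small $c$, and note that $\beta\le C$. We obtain
$$2G\le W\le C\beta\ \text{ on }[T/2,T],\qquad \int_{T/2}^TD\le C\beta, \tag{14}$$
where the second bound follows by integrating (10).

**Step 3: decay of the gap.** Define
$$E=\pi(x)+\lambda^{\mathrm T}\gamma-\tilde\lambda^{\mathrm T}(Y\tilde x+L\tilde\zeta).$$
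Using $\dot w=Y\dot x+\dot\gamma$, direct differentiation gives
$$\widehat F(s)^{\mathrm T}\dot s=\dot E+(F(x)-F(x^*))^{\mathrm T}\dot x+2\tilde\lambda^{\mathrm T}Y\dot x+(\tilde\lambda+2\tilde\zeta)^{\mathrm T}L\dot\lambda-2\gamma^{\mathrm T}\dot\lambda .$$
We have $G\le R+\|\dot s\|^2=-\widehat F^{\mathrm T}\dot s$. Also $\pi(x)+\|\gamma\|\le CD$, and $\|u\|^2\le C(D+G)$ by (12). Therefore
$$G\le-\dot E+C\sqrt{(D+G)\Delta}+CD\sqrt G,\qquad |E|\le C(D+G). \tag{15}$$

Let $\chi$ be the symmetric tent function of height 1 on $[T/2,T]$, so that $|\dot\chi|=4/T$. Let $X=\int\chi^2G$, with all integrals taken over this interval. By (14) and the Cauchy–Schwarz inequality, $\int\chi G\le C\sqrt{XT\beta}$. Multiplying (9) by $\chi^2$ or by $\chi^4$ and integrating by parts gives
$$\int\chi^2\Delta\le\frac8T\int\chi G\le C\sqrt{X\beta/T},\qquad \sup\chi^4G+\int\chi^4\Delta\le\frac{CX}{T}.$$

Now multiply (15) by $\chi^2$ and integrate. The resulting terms satisfy
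$$\begin{aligned}
-\int\chi^2\dot E&\le\frac CT\int\chi(D+G)\le C\beta/T+C\sqrt{X\beta/T},\\
\int\chi^2\sqrt{D\Delta}&\le\Big(\int D\Big)^{1/2}\Big(\int\chi^4\Delta\Big)^{1/2}\le C\sqrt{X\beta/T},\\
\int\chi^2\sqrt{G\Delta}&\le X^{1/2}\Big(\int\chi^2\Delta\Big)^{1/2}\le CX^{3/4}(\beta/T)^{1/4},\\
\int\chi^2D\sqrt G&\le C\beta\sqrt{X/T}\le C\sqrt{X\beta/T}.
\end{aligned}$$
Young's inequality gives $X\le C\beta/T$. Since $G$ is nonincreasing, $X\ge TG(T)/6$. Hence $G(T)\le C\beta/T^2$.

**Step 4: conclusion.** At time $T$, the first inequality in (10) gives
$$S\le G+2\sqrt{GW}+C\eta(T)\le C\beta/T.$$
Since $\Delta\le CG$, (12) gives $\|u\|^2\le C(S+G)$. Thus, at every time $T\ge1$,
$$\|u\|^2+S+TG\le C\big(e^{-cT}+\eta(T)\big). \tag{16}$$
This implies (4). ∎

**Corollary 4.5.** Repeat each row of $(A_i,d_i)$ $k$ times. This multiplies $\Psi_i$ by $k$, so it replaces $\eta(t)$ by $\eta(kt)$. By symmetry and uniqueness, the $k$ copies of $\sigma_i$ are equal at all times. The vector $\sqrt k\,\sigma_i$ is an isometric coordinate on the subspace of equal copies. In this coordinate, the flow and its initialization are those for $(\sqrt kA_i,\sqrt kd_i)$. Theorem 4.4 applies to the repeated system and gives the claim. ∎

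## Appendix D  Proofs of Lemmas 5.1 and 5.2

**Lemma 5.1.** Suppose that a vertex $p$ maximizes $e^{\mathrm T}\omega$ over $\mathcal P_i$, where $\|e\|=1$. Then $g_{\mathcal M_i}(e)-e^{\mathrm T}p\le h$, so $\|e-\nu(p)\|\le C\sqrt h$ by (2). Apply this to an arbitrary $e$ and to the normal of a facet through $p$. It shows that the facet normals are $C\sqrt h$-dense in the sphere.

The normals $\nu(p)$ at distinct vertices are $c\sqrt h$ apart. So the facets whose normals lie in a given cap of radius $\sqrt h$ draw all their vertices from one set of at most $C$ points. A facet is determined by its vertices, so there are boundedly many such facets.

By packing and covering, the count in (5) is $\asymp(\theta/\sqrt h)^{n-1}$. Taking $\theta=2$ gives $q_i\asymp h^{-(n-1)/2}$. This proves (5), and also
$$\rho(t)\asymp h\,(ht)^{-2/(n+1)}. \tag{17}$$

Now let $1\le t\le1/h$ and $\Psi_i(y)\le1/t$, and put $\ell=\operatorname{dist}(y,\mathcal M_i)$. Then $\ell\le C$ by Lemma 4.2, and $\operatorname{dist}(y,\mathcal P_i)\le\ell+h$. Since $h\le C\rho(t)$ by (17), we may assume that $\ell/h$ exceeds a large constant.

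Write $y=p+\ell\nu(p)$ with $p\in\partial\mathcal M_i$. By (2), every row with $\|a_{ij}-\nu(p)\|\le c\sqrt\ell$ satisfies
$$a_{ij}^{\mathrm T}y-d_{ij}\ge\ell-\tfrac{\ell+r_2}{2}\|a_{ij}-\nu(p)\|^2\ge\ell/2 .$$
By (5), $1/t\ge\Psi_i(y)\ge cq\ell^{(n+1)/2}$. Hence $\ell\le C\rho(t)$. ∎

**Lemma 5.2.** Since $x_1^\circ\ne0$, Lemma 4.1 and Theorem 4.4 give $\|\sigma_1\|_1\ge\|x_1\|\ge c_1$ for $t\ge C$, with a constant $c_1>0$. Choose $p\in\partial\mathcal M_1$ with $\nu(p)=x_1/\|x_1\|$. Let $\theta=\alpha\sqrt{\rho(t)}$ for a small constant $\alpha$. By (17), $\theta\ge C_0\sqrt h$ once $ht$ is small enough in terms of $\alpha$.

By Lemmas 4.3 and 5.1, the rows within distance $\theta$ of $\nu(p)$ carry total weight at most
$$Cq\theta^{n-1}\,t\rho(t)=C\alpha^{n-1}.$$
Fix $\alpha$ so that this is at most $c_1/2$. Since $d_{1j}\ge g_{\mathcal M_1}(a_{1j})-h$, (2) gives
$$w_1-g_{\mathcal M_1}(x_1)=\sum_j\sigma_{1j}(d_{1j}-a_{1j}^{\mathrm T}p)\ge\tfrac{c_1r_1}{4}\theta^2-Ch .$$
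Every other player has $w_i-g_{\mathcal M_i}(x_i)\ge-h\|x_i\|$. By (17), the terms of order $h$ are absorbed when $ht$ is small enough. ∎

## Appendix E  Proof of Theorem 5.3

**Step 1: the margin along the trajectory.** By (16), $\lambda+\dot\lambda>0$ for $t\ge C$. The projection in the $\lambda$-equation is then inactive, so
$$f:=\mathbf 1^{\mathrm T}w-b=\mathbf 1^{\mathrm T}\dot\lambda. \tag{18}$$
Let $m^*(x)=b-y^{*\mathrm T}x$. Then $m\le m^*$, and $m^*(x(t))=\mathbf 1^{\mathrm T}\gamma-f$.

Assume (6) and write $\rho=\rho(T)$. Let $K\ge1$ be large; the constants below do not depend on it. Then $\rho$ is small and
$$T^2\rho=(T^n/q)^{2/(n+1)}\ge K.$$
In particular $e^{-cT/2}\le C\rho$. By (16) and Lemmas 5.1 and 5.2, there is a constant $c_2>0$ such that on $[T/2,2T]$
$$\|u\|^2+S+TG\le C\rho,\qquad c_2\rho-f\le m(x)\le m^*(x)\le C\rho-f. \tag{19}$$

**Step 2: from the margin to $\varepsilon$.** Suppose that $x\in\Theta$ satisfies
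$$\|x-x^*\|^2+\pi(x)\le C\rho,\qquad \tfrac12c_2\rho\le m(x)\le m^*(x)\le C\rho. \tag{20}$$
We show that $\varepsilon(x)\asymp\rho$. Let $x'=(x_i',x_{-i})$ be feasible. Since $J_i$ is $\mu$-strongly convex in $x_i$,
$$\begin{aligned}
J_i(x)-J_i(x')&\le F(x)^{\mathrm T}(x-x')-\tfrac\mu2\|x-x'\|^2\\
&\le F(x^*)^{\mathrm T}(x-x')+C\|x-x^*\|^2\\
&=\pi(x)-\pi(x')+\lambda^*\big(m^*(x)-m^*(x')\big)+C\|x-x^*\|^2 .
\end{aligned}$$
As $\pi(x')\ge0$ and $m^*(x')\ge0$, this is at most $C\rho$.

Conversely, for small $c$ both deviations $x_1'=(1\pm c\rho)x_1$ are feasible, by (20). Since $x$ is near $x^\circ$, the number $|F_1(x)^{\mathrm T}x_1|$ is bounded below by a positive constant. So one of the two deviations lowers $J_1$ by at least a constant multiple of $\rho$.

**Step 3: proof of (i).** By (18) and (19), the average of $f$ over $[T/2,T]$ has absolute value at most
$$C\sqrt\rho/T\le C\rho/\sqrt K.$$
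Average (19) over this interval. The function $m$ is concave, $m^*$ and $\pi$ are affine, and the squared norm is convex. Hence $\bar x(T)$ satisfies (20) when $K$ is large, and Step 2 applies.

**Step 4: proof of (ii).** On $[T/2,2T]$ we have $R+\gamma_1\le C\rho$. By Lemma 4.3 and (19),
$$|\dot\sigma_1^{\mathrm T}\sigma_1|\le\sqrt{2G}\,\sqrt{CT\rho}\le C\rho.$$
So (13) gives
$$\lambda_1=\psi(x)+O(\|\dot x\|+\rho),\qquad \psi(x)=-\frac{F_1(x)^{\mathrm T}x_1}{y_1^{*\mathrm T}x_1}.$$
The function $\psi$ is uniformly Lipschitz near $x^*$, because $|w_1^*|\asymp1$. By (18), $f=N\dot\lambda_1+O(\|L\dot\lambda\|)$.

Fix $t\in[T/2,T]$ and $1\le\ell\le T$. Let $\chi$ now be the symmetric tent function on $[t,t+\ell]$ with integral 1. By (9),
$$\delta(t):=\int_t^{t+\ell}\sqrt\Delta\ \le\ \sqrt{\ell\,\big(G(t)-G(t+\ell)\big)}.$$
Integration by parts gives
$$\int\chi\dot\lambda_1=\int\chi\,\tfrac{d}{dt}\psi(x)-\int\dot\chi\,\big(\lambda_1-\psi(x)\big),$$
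so $|\int\chi f|\le C(\delta(t)+\rho/\ell)$. On $[t,t+\ell]$, both $m(x)$ and $m^*(x)$ vary by at most $C\delta(t)$. Averaging (19) against $\chi$ therefore yields
$$c_2\rho-C\big(\delta(t)+\rho/\ell\big)\le m(x(t))\le m^*(x(t))\le C\big(\rho+\delta(t)\big).$$

Choose $\ell$ to be a large constant, and take $K\ge\ell$. Then $x(t)$ satisfies (20) unless $G(t)-G(t+\ell)\ge c\rho^2$. On the other hand,
$$\int_{T/2}^T\big(G(t)-G(t+\ell)\big)\,dt\le\ell\,G(T/2)\le C\rho/T .$$
The integrand is nonnegative. So the exceptional times have measure at most $C/(T\rho)=CT(q/T^n)^{2/(n+1)}$.

**Step 5: proof of (iii).** Lemma 4.1 gives $0<v\le Ch$. If $x_i^*\ne0$, choose $p_i\in\partial\mathcal M_i$ with $\nu(p_i)=x_i^*/\|x_i^*\|$. Then $\nu(p_i)^{\mathrm T}(p_i-y_i^*)\le h$, so $\|p_i-y_i^*\|\le C\sqrt h$ by (2). If $x_i^*=0$, put $p_i=y_i^*$.

We have $p^{\mathrm T}x^*-b=v$ and $y^{*\mathrm T}\tilde x=f-\mathbf 1^{\mathrm T}\gamma$. By (16), (18) and $\eta(t)\le C/t$, for $t\ge C$,
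$$-m(x(t))\ge p^{\mathrm T}x(t)-b=v+y^{*\mathrm T}\tilde x+(p-y^*)^{\mathrm T}\tilde x\ge v-\frac Ct-C\sqrt{\frac ht}\,.$$
Since $v\le Ch$, the right side is positive once $t$ exceeds a sufficiently large constant multiple of $h/v^2$. ∎
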